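# A Short Convergence Proof for the Chambolle–Pock Primal-Dual Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the convergence theorem of Chambolle and Pock, with the original iterates and constants. The theorem concerns convex problems that have a saddle-point, with extrapolation parameter $\theta=1$ and steps $\tau\sigma\|K\|^2<1$. It states that the iterates are bounded, that the partial gap of their averages is $O(1/N)$, and that they converge in finite dimension. After a known change of the dual variable, the whole theorem follows from a one-step inequality that is known in an equivalent form. We obtain this inequality by observing that its slack is a convex function which the new iterate minimizes. No preconditioned metric is needed and no square is expanded. The same observation gives the $O(1/N^2)$ and linear rates of the two accelerated algorithms under their uniform convexity assumptions.

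**Keywords** Convex optimization · Saddle-point problems · Primal-dual methods · Convergence rates

## 1 Introduction

Many convex models in imaging are a sum of two non-smooth terms, one of which is composed with a linear operator. The primal-dual algorithm analyzed by Chambolle and Pock [3] is a standard tool for such models, since it only evaluates the operator, its adjoint and two resolvents. Its basic guarantee is [3, Theorem 1], which has three parts: a bound on the iterates, an $O(1/N)$ rate for their averages, and convergence.

The original proof carries bilinear error terms through a summation and absorbs them by Young's inequality. He and Yuan [9] recognized the algorithm as a proximal point method in a metric that depends on the operator. This led to a simpler analysis in [4] and to the four-line estimate of Lu and Yang [12], the shortest we know. That route requires the metric to be built and shown to be positive. It also ends with a different statement, in which the dual iterates are shifted and the constants are changed.

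The aim of this paper is to prove the original statement without these steps. After fixing notation in Sect. 2, we give the complete proof in Sect. 3. The idea is to regard the one-step inequality as a statement about a function of the test point. This function is convex, and the two updates of the algorithm say exactly that the new iterate is stationary for it. It therefore suffices to check the inequality at that one point, where it follows from $\|Kd\|\le\|K\|\|d\|$.

Neither the auxiliary variable nor the one-step inequality is new, and Sect. 4 gives their sources. Our contribution is this derivation of the inequality, together with the short deduction of the theorems of [3] from it. In Sect. 5 we treat the two accelerated algorithms of [3], which apply when one or both terms are uniformly convex. In the second case we also find that the best linear rate of [3] holds for every extrapolation parameter allowed there. Sect. 6 compares the proofs, and Sect. 7 concludes.

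## 2 The General Problem

Let $X,Y$ be real Hilbert spaces and let $K:X\to Y$ be a bounded linear operator of norm $L$. Let $G:X\to(-\infty,+\infty]$ and $F^*:Y\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous (l.s.c.). The problem is

$$\min_{x\in X}\max_{y\in Y}\ \mathcal L(x,y),\qquad \mathcal L(x,y)=\langle Kx,y\rangle+G(x)-F^*(y).\tag{1}$$

A pair $\hat z=(\hat x,\hat y)$ is a saddle-point when

$$0\in\partial G(\hat x)+K^*\hat y,\qquad 0\in\partial F^*(\hat y)-K\hat x.\tag{2}$$

For $z=(x,y)$ and $z'=(x',y')$ put $H(z)=G(x)+F^*(y)$ and

$$\Gamma(z,z')=H(z)-H(z')+\langle Kx,y'\rangle-\langle Kx',y\rangle .$$

This is the difference $\mathcal L(x,y')-\mathcal L(x',y)$. We use it only when at least one argument lies in $\operatorname{dom}H$. It is antisymmetric, and $\Gamma(\cdot,z')$ is $H$ plus a continuous affine function when $z'\in\operatorname{dom}H$.

Conditions (2) say that $\hat z\in\operatorname{dom}H$ minimizes $\Gamma(\cdot,\hat z)$, which vanishes at $\hat z$. Hence

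$$\hat z\text{ is a saddle-point}\iff\Gamma(\hat z,z)=-\Gamma(z,\hat z)\le0\quad\text{for all }z\in\operatorname{dom}H.\tag{3}$$

We use two textbook facts [2]. First, the resolvent $x=(I+\tau\partial G)^{-1}(p)$ is well defined as the unique solution of $0\in\partial G(x)+(x-p)/\tau$, and likewise for $F^*$. Second, convex l.s.c. functions are weakly l.s.c. Together with (3), the second fact gives:

**(P)** *If $\limsup_k\Gamma(p^k,z)\le0$ for all $z\in\operatorname{dom}H$, then every weak cluster point of $(p^k)$ is a saddle-point.*

## 3 The Algorithm

**Algorithm 1** [3]

- Initialization: take $\tau,\sigma>0$, $\theta\in[0,1]$, $(x^0,y^0)\in X\times Y$ and $\bar x^0=x^0$.
- Iterations ($n\ge0$):

$$\begin{cases}y^{n+1}=(I+\sigma\partial F^*)^{-1}(y^n+\sigma K\bar x^n)\\ x^{n+1}=(I+\tau\partial G)^{-1}(x^n-\tau K^*y^{n+1})\\ \bar x^{n+1}=x^{n+1}+\theta(x^{n+1}-x^n).\end{cases}\tag{4}$$

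### 3.1 Convergence Analysis for $\theta=1$

Write $z^n=(x^n,y^n)$, which lies in $\operatorname{dom}H$ for $n\ge1$. We measure pairs in the norm

$$|z|^2=\frac{\|x\|^2}{\tau}+\frac{\|y\|^2}{\sigma}.$$

In this notation the partial primal-dual gap of [3] is

$$\mathcal G_{B_1\times B_2}(z)=\sup_{z'\in B_1\times B_2}\Gamma(z,z').$$

The following is [3, Theorem 1], including the extension of (a) and (b) to Hilbert spaces noted in [3, Remark 1].

**Theorem 1** *Suppose that (1) has a saddle-point $\hat z$. Run Algorithm 1 with $\theta=1$ and $\tau\sigma L^2<1$.*

*(a) For all $n\ge0$,*

$$|z^n-\hat z|^2\le\frac{|z^0-\hat z|^2}{1-\tau\sigma L^2}.$$

*(b) The averages $z_N=\frac1N\sum_{n=1}^Nz^n$ satisfy, for every bounded set $B_1\times B_2\subset X\times Y$,*

$$\mathcal G_{B_1\times B_2}(z_N)\le\frac1N\sup_{(x,y)\in B_1\times B_2}\left(\frac{\|x-x^0\|^2}{2\tau}+\frac{\|y-y^0\|^2}{2\sigma}\right),$$

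*and every weak cluster point of $(z_N)$ is a saddle-point.*

*(c) If $X$ and $Y$ are finite-dimensional, then $(z^n)$ converges to a saddle-point.*

*Proof* Let $\rho=\sqrt{\tau\sigma}\,L<1$. We absorb the extrapolation into the dual variable by setting

$$u^n=y^n+\sigma K(\bar x^n-x^n),\qquad w^n=(x^n,u^n).$$

Then $w^0=z^0$. For $n\ge1$ we have $u^n=y^n+\sigma K(x^n-x^{n-1})$, so that $u^n-u^{n-1}=y^n-y^{n-1}+\sigma K(x^n-\bar x^{n-1})$. The two resolvent steps in (4) therefore read

$$0\in\partial G(x^n)+K^*y^n+\frac{x^n-x^{n-1}}{\tau},\qquad 0\in\partial F^*(y^n)-Kx^n+\frac{u^n-u^{n-1}}{\sigma}.\tag{5}$$

Moreover, with $r_n=|z^n-w^{n-1}|$,

$$|z^n-w^n|=\sqrt\sigma\,\|K(x^n-x^{n-1})\|\le\rho\,\frac{\|x^n-x^{n-1}\|}{\sqrt\tau}\le\rho\,r_n.\tag{6}$$

Now consider the function

$$\Phi(z)=\Gamma(z,z^n)+\tfrac12|z-w^{n-1}|^2-\tfrac12|z-w^n|^2.\tag{7}$$

The difference of the two squares is affine in $z$, so $\Phi$ is convex. The inclusions (5) say exactly that $0\in\partial\Phi(z^n)$. Hence $\Phi(z)\ge\Phi(z^n)$ for all $z$, and $\Phi(z^n)\ge\frac12(1-\rho^2)r_n^2$ by (6). That is,

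$$2\Gamma(z^n,z)+(1-\rho^2)\,r_n^2\le|z-w^{n-1}|^2-|z-w^n|^2\qquad\text{for all }z.\tag{8}$$

*(a)* Take $z=\hat z$ in (8), where $\Gamma(z^n,\hat z)\ge0$ by (3). The distance $d_n=|w^n-\hat z|$ is then nonincreasing, and $d_n^2+(1-\rho^2)r_n^2\le d_0^2$. The claim is trivial for $n=0$. For $n\ge1$, (6) and the Cauchy–Schwarz inequality in $\mathbb R^2$ give

$$|z^n-\hat z|^2\le(d_n+\rho r_n)^2\le\Big(1+\frac{\rho^2}{1-\rho^2}\Big)\big(d_n^2+(1-\rho^2)r_n^2\big)\le\frac{d_0^2}{1-\rho^2}.$$

*(b)* Sum (8) over $n=1,\dots,N$ and use the convexity of $\Gamma(\cdot,z)$ to get

$$\Gamma(z_N,z)\le\frac{|z-z^0|^2}{2N}.$$

For $z\notin\operatorname{dom}H$ the left side is $-\infty$. Taking the supremum over $B_1\times B_2$ gives the rate, and (P) gives the claim on cluster points.

*(c)* The same sum at $z=\hat z$ shows that $r_n\to0$. By (6), $z^n-w^n\to0$ and $w^n-w^{n-1}\to0$. Since $(w^n)$ is bounded, the right side of (8) tends to $0$ for each $z$.

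Let $z^*$ be a cluster point of $(w^n)$. It is also one of $(z^n)$, so it is a saddle-point by (P). As in (a), $|w^n-z^*|$ is then nonincreasing, and it tends to $0$ along a subsequence. Thus $w^n\to z^*$, and so $z^n\to z^*$. □

*Remark 1* In infinite dimension, (c) holds with weak convergence, by Opial's argument [14]. The proof above shows that $(w^n)$ is bounded and that its weak subsequential limits are saddle-points. If $p,p'$ are two such limits, then $|w^n-p|^2-|w^n-p'|^2$ converges. This expression is a continuous affine function of $w^n$, so its limit equals both $-|p-p'|^2$ and $|p-p'|^2$. Hence $p=p'$, and both $(w^n)$ and $(z^n)$ converge weakly to $p$.

*Remark 2* Inequality (8) and part (b) remain valid when $\tau\sigma L^2=1$. For every $\rho\le1$, the first inequality in (6) gives $|z^n-w^n|\le|w^n-w^{n-1}|\le2d_0$. So $|z^n-\hat z|\le3|z^0-\hat z|$ on this whole range. Convergence in the limit case, in finite dimension, is proved in [5] and is not treated here.

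## 4 Connections to Existing Proofs

### 4.1 The Preconditioned Proximal Point Method

The analyses in [4, 9, 12] work, in our indexing, with the staggered pairs $\xi^n=(x^n,y^{n+1})$. Let $T(x,y)=(\partial G(x)+K^*y)\times(\partial F^*(y)-Kx)$. Then

$$M(\xi^{n-1}-\xi^n)\in T(\xi^n),\qquad M=\begin{pmatrix}I/\tau&-K^*\\-K&I/\sigma\end{pmatrix}.$$

Once $M$ is known to be positive semidefinite, the three-point identity for $\|\cdot\|_M$ gives

$$\Gamma\Big(\frac1N\sum_{n=1}^N\xi^n,\ z\Big)\le\frac{\|z-(x^0,y^1)\|_M^2}{2N}.$$

This differs from Theorem 1(b) in the average, the base point and the norm. One can return to the norm of the theorem through $(1-\rho)|z|^2\le\|z\|_M^2\le(1+\rho)|z|^2$. Doing so costs a factor $1+\rho$ in (b) and a factor $(1+\rho)^2$ in (a), and the estimates still concern $\xi^n$.

### 4.2 The Hybrid Proximal Extragradient Method

Up to scaling by $\tau$ and $\sigma$, relations (5) and (6) are the defining conditions of the hybrid proximal extragradient method of Solodov and Svaiter [16], with no enlargement of $T$. The decrease of $|w^n-\hat z|$ and the pattern of the proof of (c) are standard for that method. Its ergodic complexity was studied by Monteiro and Svaiter [13].

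To our recollection, He and Monteiro [10] observed that Algorithm 1 belongs to this class. We have not re-examined their argument and claim no priority for the interpretation. Sect. 3 invokes no result of this theory.

### 4.3 Predictor-Corrector Forms

In the variables $(x^n,u^n)$, Algorithm 1 with $\theta=1$ is an Arrow–Hurwicz step followed by a correction of the dual variable. With the primal and dual roles exchanged, this is the AFBA/PDDY scheme [11, 15] without its smooth term.

The closest estimate to ours is the one-step inequality for that scheme in Dai and Yan [7, (5.14)], who describe it as standard. Without the smooth term it is equivalent to $\Phi(z)\ge\Phi(z^n)$. It is derived there by adding subgradient inequalities, regrouping the inner products and converting them into squares. The stationarity argument for (7) replaces that computation.

Condat and Richtárik [6] use a Lyapunov function without cross terms to prove linear convergence of the same scheme. The variable $u^n$ also occurs inside the Lyapunov function of Banert, Upadhyaya and Giselsson [1]. A cancellation of the same kind as (6) drives the regret analysis of Wang and Abernethy [17].

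## 5 Acceleration

In this section (1) has a saddle-point $\hat z$, and there is $\gamma\ge0$ such that

$$G(x')\ge G(x)+\langle p,x'-x\rangle+\frac\gamma2\|x'-x\|^2\qquad\text{for all }x,x'\text{ and }p\in\partial G(x).\tag{9}$$

We assume the same of $F^*$, with a constant $\delta\ge0$. We allow the parameters in (4) to be sequences $\tau_n,\sigma_n,\theta_n$. The two expressions for $u^n$ in Sect. 3 may then differ, so we name them separately:

$$v^n=y^n+\sigma_nK(\bar x^n-x^n),\qquad u^{n+1}=y^{n+1}+\sigma_nK(x^{n+1}-x^n).$$

Note that $v^0=y^0$.

**Lemma 1** *Under these assumptions, if $\tau_n\sigma_nL^2\le1$, then*

$$\begin{aligned}&\Big(\frac1{\tau_n}+2\gamma\Big)\|x^{n+1}-\hat x\|^2+2\delta\|y^{n+1}-\hat y\|^2+\frac{\|u^{n+1}-\hat y\|^2+\|y^{n+1}-v^n\|^2}{\sigma_n}\\&\qquad\le\frac{\|x^n-\hat x\|^2}{\tau_n}+\frac{\|v^n-\hat y\|^2}{\sigma_n}.\end{aligned}\tag{10}$$

*Proof* Use the norm $|\cdot|$ with steps $\tau_n,\sigma_n$, and put

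$$\Phi(z)=\Gamma(z,z^{n+1})+\tfrac12|z-(x^n,v^n)|^2-\tfrac12|z-(x^{n+1},u^{n+1})|^2.$$

Since $u^{n+1}-v^n=y^{n+1}-y^n+\sigma_nK(x^{n+1}-\bar x^n)$, the two resolvent steps say, as in (5), that $0\in\partial\Phi(z^{n+1})$.

Both $\Phi$ and $\Gamma(\cdot,\hat z)$ are $H$ plus an affine function, and they are stationary at $z^{n+1}$ and $\hat z$ respectively. Let $m=\frac\gamma2\|x^{n+1}-\hat x\|^2+\frac\delta2\|y^{n+1}-\hat y\|^2$. Then (9) and its analogue for $F^*$ give

$$\Phi(\hat z)\ge\Phi(z^{n+1})+m,\qquad\Gamma(z^{n+1},\hat z)\ge m.$$

Add these inequalities and multiply by 2. The $\Gamma$ terms cancel by antisymmetry, and (10) follows because

$$2\Phi(z^{n+1})=\frac{\|y^{n+1}-v^n\|^2}{\sigma_n}+\frac{\|x^{n+1}-x^n\|^2}{\tau_n}-\sigma_n\|K(x^{n+1}-x^n)\|^2\ge\frac{\|y^{n+1}-v^n\|^2}{\sigma_n}.\qquad\square$$

### 5.1 The Case of a Uniformly Convex $G$

Let $\gamma>0$ and $L>0$.

**Algorithm 2** [3]

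- Initialization: take $\tau_0>0$, $\sigma_0=1/(\tau_0L^2)$, $(x^0,y^0)\in X\times Y$ and $\bar x^0=x^0$.
- Iterations ($n\ge0$): perform (4) with parameters $\tau_n,\sigma_n,\theta_n$, where

$$\theta_n=(1+2\gamma\tau_n)^{-1/2},\qquad\tau_{n+1}=\theta_n\tau_n,\qquad\sigma_{n+1}=\sigma_n/\theta_n.$$

Here $\sigma_{n+1}\theta_n=\sigma_n$, so $v^{n+1}=u^{n+1}$. Also $\tau_n\sigma_nL^2=1$ and $(1+2\gamma\tau_n)/\tau_n^2=1/\tau_{n+1}^2$. Dividing (10) by $\tau_n$ thus shows that $\|x^n-\hat x\|^2/\tau_n^2+L^2\|v^n-\hat y\|^2$ is nonincreasing. In particular,

$$\|x^N-\hat x\|^2\le\tau_N^2\left(\frac{\|x^0-\hat x\|^2}{\tau_0^2}+L^2\|y^0-\hat y\|^2\right).\tag{11}$$

The numbers $s_n=1/(\gamma\tau_n)$ obey $s_{n+1}^2=s_n^2+2s_n$, so they depend only on $\gamma\tau_0$. They increase, and $s_n^2\ge2ns_0\to\infty$. Hence

$$s_{n+1}-s_n=\frac{2}{1+\sqrt{1+2/s_n}}\to1.$$

It follows that $s_N/N\to1$, that is, $N\gamma\tau_N\to1$. With (11), this proves [3, Theorem 2]:

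**Theorem 2** *Suppose that (1) has a saddle-point $(\hat x,\hat y)$, that $L>0$, and that $G$ satisfies (9) with $\gamma>0$. For each $\varepsilon>0$ there is an $N_0$, depending only on $\varepsilon$ and $\gamma\tau_0$, such that Algorithm 2 satisfies*

$$\|x^N-\hat x\|^2\le\frac{1+\varepsilon}{N^2}\left(\frac{\|x^0-\hat x\|^2}{\gamma^2\tau_0^2}+\frac{L^2}{\gamma^2}\|y^0-\hat y\|^2\right)\qquad\text{for all }N\ge N_0.$$

### 5.2 The Case of Uniformly Convex $G$ and $F^*$

Let $\gamma,\delta>0$.

**Algorithm 3** [3]

- Initialization: take $\mu>0$ with $\mu L\le2\sqrt{\gamma\delta}$, and $\theta\in[1/(1+\mu),1]$. Take $(x^0,y^0)\in X\times Y$ and $\bar x^0=x^0$.
- Iterations ($n\ge0$): perform (4) with $\tau=\mu/(2\gamma)$, $\sigma=\mu/(2\delta)$ and $\theta$.

These steps satisfy $\tau\sigma L^2\le1$. Fix any $\omega\in[1/(1+\mu),\theta]$ and put $\kappa=\omega(1+\mu)-\theta$, so that $\kappa\ge1-\theta$. Abbreviate

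$$a_n=\sqrt\gamma\,\|x^n-\hat x\|,\quad b_n=\sqrt\delta\,\|y^n-\hat y\|,\quad c_n=\sqrt\delta\,\|u^n-\hat y\|,\quad e_n=\sqrt\delta\,\|v^n-\hat y\|,$$

and let $E_n=a_n^2+(\omega/\theta)e_n^2$. Multiply (10) by $\mu/2$ and use $\delta\|y^{n+1}-v^n\|^2\ge(b_{n+1}-e_n)^2$ to obtain

$$(1+\mu)(a_{n+1}^2+b_{n+1}^2)+c_{n+1}^2\le a_n^2+2b_{n+1}e_n\le E_n+\frac\theta\omega\,b_{n+1}^2.\tag{12}$$

Since $\omega(1+\mu)\ge1$, multiplying by $\omega$ gives

$$a_{n+1}^2+\kappa\,b_{n+1}^2+\omega\,c_{n+1}^2\le\omega E_n.\tag{13}$$

Now $v^{n+1}=\theta u^{n+1}+(1-\theta)y^{n+1}$, so $e_{n+1}^2\le\theta c_{n+1}^2+(1-\theta)b_{n+1}^2$. As $\omega\le\theta$ and $1-\theta\le\kappa$, the left side of (13) is at least $E_{n+1}$. Therefore

$$E_n\le\omega^nE_0\le\omega^n(a_0^2+b_0^2),$$

which we insert in the right side of (13).

Finally, the first inequality in (12) gives $b_{n+1}^2\le a_n^2+2b_{n+1}e_n$, hence $b_{n+1}\le a_n+2e_n$. So $b_N=O(\omega^{N/2})$ even when $\kappa=0$. We have proved:

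**Theorem 3** *Suppose that (1) has a saddle-point $(\hat x,\hat y)$ and that $G,F^*$ satisfy (9) with constants $\gamma,\delta>0$. For every $\omega\in[1/(1+\mu),\theta]$ and $N\ge1$, Algorithm 3 satisfies*

$$\gamma\|x^N-\hat x\|^2+\big(\omega(1+\mu)-\theta\big)\,\delta\|y^N-\hat y\|^2\le\omega^N\big(\gamma\|x^0-\hat x\|^2+\delta\|y^0-\hat y\|^2\big).$$

*Moreover, $\|x^N-\hat x\|+\|y^N-\hat y\|=O\big((1+\mu)^{-N/2}\big)$.*

*Remark 3* The value $\omega=(1+\theta)/(2+\mu)$ lies in the allowed interval because $\theta(1+\mu)\ge1$, and it gives $\kappa=1-\omega$. This case is exactly [3, Theorem 3]. The factor obtained in [3] equals $1/(1+\mu)$ only for $\theta=1/(1+\mu)$ and rises to $2/(2+\mu)$ at $\theta=1$. Theorem 3 gives the factor $1/(1+\mu)$ on the whole range of $\theta$. See [6, 8] for other linear rates.

## 6 Comparisons

Table 1 sets the proof of Sect. 3 against the original proof and the proximal point proofs.

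**Table 1** Ingredients of three approaches to Theorem 1

| | Original [3] | Proximal point [4, 9, 12] | Sect. 3 |
|---|---|---|---|
| Quantity that telescopes | squared distance, bilinear term and squared increment | squared distance in the metric $M$ | squared distance |
| Source of the one-step inequality | three-point identities, splitting of the coupling term, Young's inequality | block inclusion, subgradient inequality, three-point identity for $M$ | $0\in\partial\Phi(z^n)$ |
| Use of the bound on $K$ | Young's inequality, twice | positivity of $M$, equivalence of norms | the single line (6) |
| Form of (a) and (b) | as stated | staggered pairs, other constants | as stated |

For the rate alone, the final estimate of [12] is about as short as ours. The saving lies before and after that estimate: there is no block operator to construct and prove positive, and no norm or index to convert afterwards. Compared with the derivation in [7], the saving is that no inner products have to be regrouped or turned into squares.

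## 7 Discussion

All three parts of the convergence theorem of [3] follow from the fact that each iterate minimizes the convex function (7). Under uniform convexity, the same fact gives the two accelerated rates. As Sect. 4 explains, the ingredients have precedents, and the simplification lies in the route from the algorithm to the full original statements.

The argument needs $\Phi(z^n)\ge0$ at every step, which we obtain only for $\tau\sigma L^2\le1$. For $\theta=1$, convergence is known on the larger range $\tau\sigma L^2<4/3$ [1]. We do not know whether an equally short proof covers that range.
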